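# Constrained Assortment Optimization for Nested Random Utility Models of Bounded Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the nested logit model when its parameters change with the offered assortment. The dissimilarity parameter of a nest is an arbitrary function of the assortment in that nest. The preference weight of a product is a linear combination of $K$ known attributes, whose coefficients are also arbitrary functions of this assortment. These functions are available only through an oracle, and the model is assumed to be compatible with random utility maximization. For fixed $K$ and a fixed bound on the ratio of two revenues in the same nest, we give a polynomial time approximation scheme for any number of nests, with cardinality, space, price level or parent product constraints in each nest. With one nest, the scheme covers random utility models that have no parametric form at all, provided that their choice probabilities factor through $K$ known attributes. When only the dissimilarity parameters vary, the bound on the revenues is not needed. In that case, if random utility is weakened to regularity, then the best guarantee attainable under cardinality constraints with polynomially many oracle calls is exactly two. Unless P = NP, the scheme cannot be made fully polynomial, and neither the bound on $K$ nor the bound on the revenues can be dropped from the general result.

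---

Algorithms for assortment optimization usually start from a formula for the choice probabilities. Under the nested logit model, the formula says that a nest affects the expected revenue only through two sums over its offered products. Gallego and Topaloglu (2014) use this fact to build a short list of candidate assortments for each nest, and they combine the lists through a linear program. They close their paper by asking for an approach that works when the preference weights and dissimilarity parameters depend on the offered assortment. In that setting, there are no sums to work with, and a nest is described by exponentially many numbers.

Their question raises a broader one. Does tractability require a formula, or can it follow from utility maximization together with a qualitative restriction on substitution? In this paper, we show that the second alternative holds for approximation to any fixed accuracy, when the revenues within a nest are comparable. Our restriction is that the assortment changes the importance of a fixed number of product attributes. We assume no functional form for this change.

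**Main Contributions.** We say that a nest has rank at most $K$ if, when assortment $S$ is offered in it, the preference weight of product $j$ is $\langle a_j,\theta(S)\rangle$. Here $a_j\in\mathbb Q^K$ is a known attribute vector, whose entries may have either sign, and $\theta$ is an arbitrary set function. The dissimilarity parameter is another arbitrary function of $S$. An oracle evaluates the model at any assortment, feasible or not.

Our main result is Theorem 11. Assume that each nest, offered on its own, is compatible with random utility maximization, and that two revenues in the same nest differ by a factor of at most $\rho$. For fixed $K$, $\rho$ and $\epsilon$, we obtain a performance guarantee of $1+\epsilon$ in polynomial time. The number of nests is arbitrary, and all constraint types in Gallego and Topaloglu (2014) are allowed. The case $K=1$ corresponds to fixed preference weights and assortment dependent dissimilarity parameters, and it needs no bound on $\rho$.

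The single nest case already reaches well beyond the nested logit model. It consists of random utility models in which the purchase probability of $j\in S$ is $\langle a_j,\phi(S)\rangle$ for some function $\phi$. Examples are mixtures of $K$ multinomial logit models, cross nested logit models with $K$ nests, tree logit models with $K$ bottom level nests, and Markov chain models whose transition matrix has rank $K-1$. Another example is a customer who, each time she finds a product missing, either leaves or samples her next product using one of $K$ weight vectors, by an arbitrary rule based on everything she has seen.

The scheme rests on a structural result, Theorem 6. Among assortments of comparable size, utility maximization forces $\phi(S)$ to be determined, up to a small error, by a bounded number of sums over $S$. These sums need not be the attribute sums, but they can be found with polynomially many oracle calls.

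We also show that the assumptions matter. Suppose that $K=1$ and that the model is only regular, so that adding products never raises the choice probability of an available option. Under cardinality constraints, the candidates of Gallego and Topaloglu (2014) give a performance guarantee of two, and any smaller constant requires exponentially many oracle calls. Under random utility, unless P = NP, there is no fully polynomial scheme for $K=\rho=1$, and there is no approximation scheme under price level constraints for $K=2$ and unbounded $\rho$.

**Related Literature.** For the nested logit model with fixed parameters, Davis et al. (2014) study the unconstrained problem, and Feldman and Topaloglu (2015) study constraints across nests. Segev (2022) gives a fully polynomial scheme under a capacity constraint for general fixed parameters. Mittal and Schulz (2013), Désir et al. (2022), Goutam et al. (2019) and Le and Mai (2023) give schemes or near optimal methods when the objective is a known function of a few sums. Bai et al. (2024) give a scheme for the multinomial logit model with rank cutoffs, which has rank one. These methods use the formula of their model, and we do not improve on them for the models that they cover.

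Kovach and Tserenjigmid (2022) axiomatize our model with $K=1$ under the name nested stochastic choice, and they discuss menu dependent dissimilarity parameters. For unrestricted random utility models, Aouad et al. (2018) show that the guarantees of revenue ordered assortments are essentially the best possible. Berbeglia and Joret (2020) obtain such guarantees from regularity alone. At rank one, in contrast, our results separate random utility from regularity.

Our proof borrows several tools. The Markov chain in Section 3 is a continuous time version of the flow that Fiorini (2004) builds from the polynomials of Block and Marschak (1960). Section 4.1 is a form of approximate inclusion and exclusion, due to Linial and Nisan (1990). Chierichetti et al. (2024) use related polynomial approximations to learn random utility models. Section 4.3 follows the low rank approximation idea of Frieze and Kannan (1999). Section 5 uses the barycentric spanners of Awerbuch and Kleinberg (2008) and the reduction to exact weight problems of Papadimitriou and Yannakakis (2000). The step that makes these tools applicable is Lemma 5, which derives a dimension free norm bound from utility maximization.

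**Organization.** Section 1 defines the model, and Section 2 reduces the problem to individual nests. Section 3 represents a nest by a Markov chain. Section 4 proves the structural result, and Section 5 turns it into the approximation scheme. Section 6 treats regular models. Section 7 gives hardness results, and Section 8 concludes.

## 1 Problem Formulation

In this section, we define the choice model and state our assumptions. We have nests $1,\dots,m$, each with products $N=\{1,\dots,n\}$. Product $j$ in nest $i$ has revenue $r_{ij}>0$. If a nonempty assortment $S\subseteq N$ is offered in nest $i$, then product $j\in S$ has preference weight $v_{ij}(S)\ge0$, and $V_i(S)=\sum_{j\in S}v_{ij}(S)>0$.

The attraction of the nest is $W_i(S)=V_i(S)^{\gamma_i(S)}$, where $\gamma_i(S)$ is the dissimilarity parameter. Since $\gamma_i$ is arbitrary, we work directly with $W_i(S)$ and allow it to be any positive number. We scale the attractions so that the no purchase option has attraction one. A customer selects a nest or the no purchase option in proportion to the attractions, and then selects a product in proportion to the preference weights.

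Let $R_i(S)=\sum_{j\in S}r_{ij}v_{ij}(S)/V_i(S)$, and set $W_i(\emptyset)=R_i(\emptyset)=0$. With $\mathcal C_i$ denoting the feasible assortments in nest $i$, our problem is

$$Z^*=\max_{S_i\in\mathcal C_i,\ i=1,\dots,m}\Pi(S_1,\dots,S_m),\qquad \Pi(S_1,\dots,S_m)=\frac{\sum_iW_i(S_i)R_i(S_i)}{1+\sum_iW_i(S_i)}.\tag{1}$$

A solution has performance guarantee $\alpha$ if its expected revenue is at least $Z^*/\alpha$. We let $\rho=\max_{i,j,k}r_{ij}/r_{ik}$.

If we offer $S$ in nest $i$ and nothing elsewhere, then the probabilities of making a purchase and of purchasing $j\in S$ are

$$F_i(S)=\frac{W_i(S)}{1+W_i(S)},\qquad p_{ij}(S)=F_i(S)\,\frac{v_{ij}(S)}{V_i(S)}.$$

We make three assumptions.

**(A1) Rank.** We have $v_{ij}(S)=\langle a_{ij},\theta_i(S)\rangle$ for $j\in S$, where the vectors $a_{ij}\in\mathbb Q^K$ are given. An oracle returns $\theta_i(S)$ and $W_i(S)$ for any nonempty $S\subseteq N$. Its answers are rational, and their maximum bit length counts as part of the input size.

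**(A2) Random utility.** For each nest $i$, there is a random ordered list of distinct products such that $p_{ij}(S)$ is the probability that $j$ is the first member of $S$ on the list.

**(A3) Constraints.** We have $\emptyset\in\mathcal C_i$. Given integers $g_1,\dots,g_n$ and a target, we can find $S\in\mathcal C_i$ with $\sum_{j\in S}g_j$ equal to the target, or conclude that there is none, in time polynomial in the input size and $\max_j|g_j|$.

If the whole model is compatible with random utility maximization, then (A2) holds, with the list consisting of the products in nest $i$ that the customer prefers to leaving. Our algorithm does not have access to the distribution of this list.

Assumption (A3) holds under cardinality constraints, space constraints or both. We use a dynamic program that stores the least space needed to reach each cardinality and each value of $\sum_j g_j$. It also holds under price level constraints, which allow at most one product from each of several disjoint groups, and under parent product constraints, which allow a child only together with its parent. In these cases, the dynamic program processes one group or one family at a time.

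Taking $m=1$ captures any random utility model with purchase probabilities $\langle a_j,\phi(S)\rangle$ in which every product sells with positive probability when offered alone. We halve all purchase probabilities to ensure that $F<1$, which preserves (A2), and set $\theta=\phi$ and $W=F/(1-F)$.

Throughout, $\|\cdot\|$ is the Euclidean norm of the entries of a vector, matrix or tensor. For quantities $g_j$ indexed by products, we write $g(S)=\sum_{j\in S}g_j$.

## 2 Combining Candidate Assortments

In this section, we reduce problem (1) to a question about each nest on its own. Suppose that we have candidates $\mathcal A_i\subseteq\mathcal C_i$ with $\emptyset\in\mathcal A_i$. Following Gallego and Topaloglu (2014), we find their best combination from the linear program

$$\min\Big\{z:\ z\ge\sum_iy_i,\ \ y_i\ge W_i(S)(R_i(S)-z)\ \ \forall S\in\mathcal A_i,\ \forall i\Big\}.\tag{2}$$

Indeed, $\Pi(S_1,\dots,S_m)\le z$ is equivalent to $\sum_iW_i(S_i)(R_i(S_i)-z)\le z$. So the optimal value $\hat z$ is the best expected revenue among the combinations, and we attain it by maximizing $W_i(S)(R_i(S)-\hat z)$ over $\mathcal A_i$ in each nest.

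Their method for choosing the candidates relies on the concavity of $V\mapsto V^{\gamma_i}$. The next lemma needs no property of $W_i$.

**Lemma 1** *Let $\alpha,\beta\ge1$. Assume that for each $i$, each $S\in\mathcal C_i$ and each $u\in[0,R_i(S))$, some $\hat S\in\mathcal A_i$ satisfies*

$$\alpha F_i(\hat S)\,(\beta R_i(\hat S)-u)\ge F_i(S)\,(R_i(S)-u).$$

*Then the best combination of the candidates has performance guarantee $\alpha\beta$.*

*Proof.* Let $(S_1^*,\dots,S_m^*)$ be optimal and put $y_i=W_i(S_i^*)(R_i(S_i^*)-Z^*)$, so that $\sum_iy_i=Z^*$. Each $y_i$ is nonnegative, since otherwise emptying nest $i$ would give an expected revenue above $Z^*$. Hence $0\le y_i\le Z^*$.

If $y_i=0$, then take $\hat S_i=\emptyset$. Otherwise, put $u=Z^*-y_i$, which lies in $[0,R_i(S_i^*))$. Substitution gives $F_i(S_i^*)(R_i(S_i^*)-u)=y_i$. Let $\hat S_i$ be the candidate for $S_i^*$ and $u$. Multiplying its inequality by $1+W_i(\hat S_i)$ and rearranging, we get

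$$W_i(\hat S_i)\,\big(\alpha\beta R_i(\hat S_i)-\alpha u-y_i\big)\ge y_i.$$

Since $\alpha u+y_i\ge Z^*$, every nest satisfies $W_i(\hat S_i)(\alpha\beta R_i(\hat S_i)-Z^*)\ge y_i$. Adding over the nests yields $\alpha\beta\,\Pi(\hat S_1,\dots,\hat S_m)\ge Z^*$. ∎

## 3 A Markov Chain for a Single Nest

In this section, we represent the choice probabilities of a nest by a Markov chain with small jump rates. We drop the nest index until Theorem 11. By (A1), we have

$$p_j(S)=\langle a_j,\phi(S)\rangle\quad\text{for }j\in S,$$

where $\phi(S)=F(S)\theta(S)/V(S)$ can be computed from the oracle. Each $a_j$ is nonzero because $V(\{j\})>0$. We define the *size* $\omega_j$ as the smallest number of the form $4^k$, $k\in\mathbb Z$, that is at least $\|a_j\|$. Thus $\sqrt{\omega_j}$ is rational. We write $\omega^J=\prod_{j\in J}\omega_j$.

In this section and the next, we assume that we are given $H\subseteq N$ and $\eta\in(0,1]$ such that

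$$\{a_j:j\in H\}\text{ spans }\mathbb R^K,\qquad\omega_j\le\eta\ \text{ for all }j\notin H.\tag{3}$$

Let $A=13K$ and $\kappa=1/(50K^2)$. We call $S$ *balanced* if

$$H\subseteq S,\qquad\omega(S)\le A,\qquad\sum_{j\in S}|\langle a_j,x\rangle|\ge\kappa\|x\|\ \text{ for all }x\in\mathbb R^K.\tag{4}$$

Section 5 shows how to bring any nonempty assortment into this position.

For $j\notin B$, let $q_j(B)$ be the probability that $j$ is on the customer's list and the set of products before it is exactly $B$. Then $p_j(S)=\sum_{B\subseteq N\setminus S}q_j(B)$. For $B\ne N$, define

$$\mu(B)=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}\phi(N\setminus B').$$

Möbius inversion, applied to $\phi$ and to $p_j$, gives

$$\phi(S)=\sum_{B\subseteq N\setminus S}\mu(B),\qquad\langle a_j,\mu(B)\rangle=q_j(B)\ge0\ \text{ for }j\notin B.\tag{5}$$

When $\mu(B)\ne0$, we let $\xi(B)=\mu(B)/\|\mu(B)\|$.

**Lemma 2** *There is a continuous time Markov chain $B_t\subseteq N\setminus H$ that starts at $\emptyset$ and stops at a random time $\tau$, with the following properties. Before stopping, it occupies only states with $\mu(B)\ne0$. In such a state, it adds product $j\notin B\cup H$ at rate $\langle a_j,\xi(B)\rangle\in[0,\omega_j]$, and it stops at a rate of at least $\sum_{j\in H}\langle a_j,\xi(B)\rangle$. For every function $f$,*

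$$\sum_{B\subseteq N\setminus H}f(B)\,\mu(B)=\mathbb E\int_0^\tau f(B_t)\,\xi(B_t)\,dt.\tag{6}$$

*Proof.* Let $\pi(B)$ be the probability that the first $|B|$ entries of the list exist and form the set $B$. We have $\pi(\emptyset)=1$ and

$$\pi(B)=\sum_{j\in B}q_j(B\setminus\{j\})\ \text{ for }B\ne\emptyset,\qquad\sum_{j\notin B}q_j(B)\le\pi(B).$$

Consider $B\subseteq N\setminus H$. If $\mu(B)=0$, then all $q_j(B)$ vanish, and we stop the chain as soon as it arrives at $B$. If $\mu(B)\ne0$, then (3) and (5) give $q_j(B)>0$ for some $j\in H$, so $\pi(B)>0$. In this case, we let the total rate out of $B$ be $\pi(B)/\|\mu(B)\|$. We assign rate $q_j(B)/\|\mu(B)\|$ to adding $j\notin B\cup H$, and the remainder to stopping. These rates are as claimed.

Given a visit to $B$, the chain moves to $B\cup\{j\}$ with probability $q_j(B)/\pi(B)$. By induction on $|B|$, it visits $B$ with probability $\pi(B)$. The expected time spent in $B$ before $\tau$ is therefore $\|\mu(B)\|$, which gives (6). ∎

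After $\tau$, we keep $B_t$ constant. We write $\xi_t=\xi(B_t)$ for $t<\tau$ and $\xi_t=0$ afterwards.

We will need to cut off long runs of the chain. The oracle does not reveal time, so we use a known balanced assortment $S^0$ as a clock. Fix a positive integer $L$ with $L\eta\le\kappa/2$. Let $T$ be the first time at which the chain stops or $|B_t\cap S^0|>L$. Put $\sigma=1+\kappa/(8A)$.

**Lemma 3** *For every balanced $S$, every $J\subseteq N\setminus H$ and every $t\ge0$,*

$$\mathbb E\int_0^\tau\sigma^{|B_s\cap S^0|}\,\mathbf 1(B_s\cap S=\emptyset)\,ds\le\frac2\kappa,\tag{7}$$

$$\mathbb P(T>t,\ J\subseteq B_t)\le2^L\,\omega^J\,t^{|J|}e^{-\kappa t/4}.\tag{8}$$

*In particular, $\|\phi(S)\|\le2/\kappa$.*

*Proof.* Let $h(t)=\mathbb E[\sigma^{|B_t\cap S^0|}\mathbf 1(\tau>t,\ B_t\cap S=\emptyset)]$. In a state $B$ disjoint from $S$, all numbers $\langle a_j,\xi(B)\rangle$ with $j\in S$ are nonnegative. By (4), the chain then stops or adds a member of $S$ at a rate of at least $\kappa$. It adds members of $S^0$ at a rate of at most $A$. The forward equation gives

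$$h'\le\big((\sigma-1)A-\kappa\big)h\le-\kappa h/2.$$

Since $h(0)\le1$, we obtain (7). The bound on $\phi(S)$ follows from (5), (6) and (7).

Next, let $f_J(t)=\mathbb E[2^{-|B_t\cap S^0|}\mathbf 1(T>t,\ J\subseteq B_t)]$. Before $T$, the chain stops or adds a member of $S^0$ at a rate of at least

$$\sum_{j\in S^0\setminus B_t}|\langle a_j,\xi_t\rangle|\ge\kappa-L\eta\ge\kappa/2.$$

When $J\subseteq B_t$, each such transition at least halves the random variable defining $f_J$, and no transition raises it. When $J\not\subseteq B_t$, the variable can become positive only if the chain adds the last missing member of $J$. Thus

$$f_J'\le-\frac\kappa4f_J+\sum_{j\in J}\omega_jf_{J\setminus\{j\}}.$$

We have $f_\emptyset(0)\le1$, and $f_J(0)=0$ for $J\ne\emptyset$. Induction on $|J|$ gives $f_J(t)\le\omega^Jt^{|J|}e^{-\kappa t/4}$. Since $|B_t\cap S^0|\le L$ before $T$, we obtain (8). ∎

## 4 Reducing the Dimension

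In this section, we show that a bounded number of sums nearly determines $\phi$ on the balanced assortments. We fix an accuracy $\delta>0$. All constants below depend only on $K$ and $\delta$. They do not depend on $n$ or on $\eta$, which we choose last.

For $J\subseteq N\setminus H$, define the moment

$$\nu_J=\mathbb E\int_0^T\mathbf 1(J\subseteq B_t)\,\xi_t\,dt.$$

By (6), this is the sum of $\mu(B)$ over the sets $B\subseteq N\setminus H$ with $J\subseteq B$ and $|B\cap S^0|\le L$. Splitting according to $I=B\cap S^0$ and using inclusion and exclusion in (5), we get

$$\nu_J=\sum_{I\subseteq S^0\setminus H,\ |I|\le L}\ \ \sum_{I'\subseteq I\cup J}(-1)^{|I'|}\,\phi\big((S^0\setminus I)\cup I'\big).\tag{9}$$

So for bounded $L$ and $|J|$, we can compute $\nu_J$ exactly with polynomially many oracle calls.

### 4.1 Approximation by Moments of Low Order

We first show that moments of bounded order are enough.

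**Lemma 4** *There are constants $L$, $d$ and $b_0,\dots,b_{d-1}$ such that, if $L\eta\le\kappa/2$, then every balanced $S$ satisfies*

$$\Big\|\phi(S)-\sum_{k<d}b_k\sum_{J\subseteq S\setminus H,\ |J|=k}\nu_J\Big\|\le\frac\delta8.$$

*Proof.* Let $\psi(w)=(\sigma^2-w)/(\sigma^2(1-w))$. Then $\psi(0)=1$, and $|\psi(w)|=1/\sigma$ on the circle $|w|=\sigma$. For an integer $x\ge0$, the integral

$$\frac1{2\pi\mathrm i}\oint_{|w|=\sigma}w^{x-1}\psi(w)^d\,dw$$

therefore has modulus at most $\sigma^{x-d}$. The residue at zero is $\mathbf 1(x=0)$. The pole at one has order $d$, so its residue is a real polynomial in $x$ of degree less than $d$. Calling this polynomial $-P(x)$, we have

$$|P(x)-\mathbf 1(x=0)|\le\sigma^{x-d}.$$

Write $P(x)=\sum_{k<d}b_k\binom xk$. The double sum in the lemma equals $\mathbb E\int_0^TP(|B_t\cap S|)\,\xi_t\,dt$, whereas $\phi(S)=\mathbb E\int_0^\tau\mathbf 1(B_t\cap S=\emptyset)\,\xi_t\,dt$.

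By (7), the part of the last integral after $T$ has norm at most $2\sigma^{-L}/\kappa$. For the error before $T$, we use the identity $\sigma^{|B\cap S|}=\sum_{J\subseteq B\cap S}(\sigma-1)^{|J|}$ and (8) to obtain the bound

$$\sigma^{-d}\,\mathbb E\int_0^T\sigma^{|B_t\cap S|}dt\le\sigma^{-d}\,2^L\int_0^\infty e^{(\sigma-1)At-\kappa t/4}dt=\frac{8\cdot2^L}{\kappa\,\sigma^d}.$$

We choose first $L$ and then $d$ so that each of the two errors is at most $\delta/16$. ∎

### 4.2 A Norm Bound for the Moments

Low degree alone does not help, since hard problems can have quadratic objectives. We now show that the moments are close to the values of a tensor whose norm is bounded independently of $n$.

For $j\notin H$, let

$$y_j=(\sqrt{\omega_j}\,e_j,\ a_j)\in\mathbb R^{N\setminus H}\times\mathbb R^K,$$

where $e_j$ is a unit vector. We refer to the two blocks as product coordinates and attribute coordinates. Put $y_j=0$ for $j\in H$. A balanced $S$ has $\|y(S)\|^2\le A+A^2$, so $\|y(S)\|\le A+1$. We identify a multilinear form with its tensor of coefficients.

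**Lemma 5** *There is a constant $C$ with the following property. Assume that $L\eta\le\kappa/2$. Fix $1\le k<d$ and one coordinate of $\mathbb R^K$, and let $\bar\nu_J$ be this coordinate of $\nu_J$. Then there is a symmetric $k$-linear form $G$ with $\|G\|\le C$ such that, for all $j_1,\dots,j_k\notin H$ and $J=\{j_1,\dots,j_k\}$,*

$$\big|G(y_{j_1},\dots,y_{j_k})-\mathbf 1(|J|=k)\,\bar\nu_J\big|\le C\,\eta\,\omega^J.\tag{10}$$

*Proof.* For $j\notin H$, define

$$X_j(t)=\mathbf 1(j\in B_t),\qquad M_j(t)=X_j(t)-\int_0^t(1-X_j(s))\langle a_j,\xi_s\rangle\,ds,\qquad\Xi(t)=\int_0^t\xi_s\,ds.$$

Each $M_j$ is a compensated jump martingale with jump rate at most $\omega_j$. No two of them jump at the same time, and $\|\Xi(t)\|\le t$.

Let $U(t)$ have product coordinates $M_j(t)/\sqrt{\omega_j}$ and attribute coordinates $\Xi(t)$. Let $\bar\xi_t$ be the chosen coordinate of $\xi_t$. We obtain $G$ from the tensor

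$$\mathbb E\int_0^T\bar\xi_t\,U(t)^{\otimes k}\,dt$$

by setting to zero every entry in which a product coordinate is repeated. This tensor is symmetric.

*Bounding the norm.* Write $M_I=\prod_{j\in I}M_j$. We claim that, for all real coefficients $x_I$,

$$\mathbb E\Big(\sum_{|I|=\ell}x_IM_I(t)\Big)^2\le t^\ell\sum_{|I|=\ell}x_I^2\,\omega^I.\tag{11}$$

This is immediate for $\ell=0$. For $\ell\ge1$, let $\Psi=\sum_Ix_IM_I$ and $\Psi_j=\sum_{I\ni j}x_IM_{I\setminus\{j\}}$. The martingales have finite variation and no common jumps, so the product rule gives $\Psi(t)=\sum_j\int_0^t\Psi_j(s-)\,dM_j(s)$. The isometry for compensated jump martingales and the induction hypothesis yield

$$\mathbb E\,\Psi(t)^2\le\sum_j\omega_j\int_0^t\mathbb E\,\Psi_j(s)^2\,ds\le\frac{t^\ell}\ell\sum_j\sum_{I\ni j}x_I^2\,\omega^I,$$

which is (11).

For a bounded random variable $h$, take $x_I=\mathbb E[hM_I(t)]/\omega^I$. The Cauchy–Schwarz inequality and (11) give

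$$\sum_{|I|=\ell}\frac{(\mathbb E[hM_I(t)])^2}{\omega^I}\le t^\ell\,\mathbb E h^2.\tag{12}$$

Group the entries of $G$ according to the positions and values of their attribute coordinates. There are at most $(K+1)^k$ groups. In a group with $\ell$ product coordinates, each set $I$ of $\ell$ products appears $\ell!$ times, with the value

$$\int_0^\infty\frac{\mathbb E[h_tM_I(t)]}{\sqrt{\omega^I}}\,dt.$$

Here $h_t$ does not depend on $I$ and satisfies $|h_t|\le t^{k-\ell}\mathbf 1(T>t)$. By Minkowski's inequality, (12) and (8) with $J=\emptyset$, the norm of the group is at most

$$\sqrt{\ell!\,2^L}\int_0^\infty t^{k-\ell/2}e^{-\kappa t/8}\,dt.$$

This is a constant, so $\|G\|$ is bounded by a constant.

*Verifying (10).* Let $u_j=\langle a_j,\Xi(t)\rangle$, so that $|u_j|\le\omega_jt$. Since $X_j$ is nondecreasing,

$$M_j(t)+u_j=X_j(t)+\int_0^tX_j(s)\langle a_j,\xi_s\rangle\,ds=X_j(t)(1+\varepsilon_j),\qquad|\varepsilon_j|\le\eta t.$$

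Suppose that $j\in J$ occurs $n_j$ times among $j_1,\dots,j_k$. Split each $y_j$ into its two blocks and expand. The terms that use the product block of $y_j$ twice vanish. Hence $G(y_{j_1},\dots,y_{j_k})=\mathbb E\int_0^T\bar\xi_t\prod_{j\in J}Y_j\,dt$, where

$$Y_j=u_j^{n_j}+n_jM_ju_j^{n_j-1}=u_j^{n_j-1}\big(n_jX_j(1+\varepsilon_j)-(n_j-1)u_j\big).$$

If every $n_j$ is one, then $|\prod_jY_j-\prod_jX_j|\le\eta(1+t)^k\prod_jX_j$. Otherwise, we multiply the bounds

$$|Y_j|\le(\eta t)^{n_j-1}\,n_j(1+t)(X_j+\omega_j),$$

at least one of which contains a factor $\eta$. In both cases,

$$\Big|\prod_{j\in J}Y_j-\mathbf 1(|J|=k)\prod_{j\in J}X_j\Big|\le\eta\,k^k(1+t)^k\prod_{j\in J}(X_j+\omega_j).$$

Expanding the last product and applying (8), we have

$$\mathbb E\Big[\mathbf 1(T>t)\prod_{j\in J}(X_j+\omega_j)\Big]\le2^L\omega^J(1+t)^ke^{-\kappa t/4}.$$

Integrating over $t$ proves (10). ∎

### 4.3 Computing the Sums

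The tensor in Lemma 5 is built from a chain that we cannot observe. However, (10) is a system of linear inequalities with computable data, and any solution of small norm serves our purpose.

**Theorem 6** *For every $K$ and $\delta>0$, there are constants $\eta\in(0,1]$ and $D$ with the following property. Assume (A1), (A2) and (3), and let a balanced assortment $S^0$ be given. Then we can compute in polynomial time vectors $g_j\in\mathbb Q^D$, with norms bounded by a constant, such that all balanced $S$ and $S'$ satisfy*

$$\|\phi(S)-\phi(S')\|\le\delta+\|g(S)-g(S')\|.$$

*Proof.* We compute $\nu_J$ for $|J|<d$ by (9). We take $C$ to be an integer. For each $1\le k<d$ and each coordinate, we find the symmetric form $G$ of least norm that satisfies (10). This is a convex quadratic program of polynomial size with rational data, which can be solved exactly in polynomial time (Kozlov et al. 1980). By Lemma 5, it is feasible and its solution has $\|G\|\le C$.

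Let $S$ be balanced, and add (10) over all $k$-tuples from $S\setminus H$. Each set $J$ arises from at most $k^k$ tuples, and $\sum_{J\subseteq S}\omega^J\le e^A$. Therefore,

$$\Big|G(y(S),\dots,y(S))-k!\sum_{J\subseteq S\setminus H,\ |J|=k}\bar\nu_J\Big|\le C\eta\,k^ke^A.\tag{13}$$

Define a positive semidefinite matrix $\Sigma$ by $x^\top\Sigma x=\sum_G\|G(x,\cdot,\dots,\cdot)\|^2$, where the sum is over the forms that we computed. Its trace is $\sum_G\|G\|^2\le dKC^2$.

For balanced $S$ and $S'$, let $\Delta=y(S)-y(S')$, so that $\|\Delta\|\le2(A+1)$. Changing one argument at a time and using symmetry, we get

$$|G(y(S),\dots,y(S))-G(y(S'),\dots,y(S'))|\le k(A+1)^{k-1}\sqrt{\Delta^\top\Sigma\Delta}.$$

The term with $k=0$ in Lemma 4 is the same for $S$ and $S'$. Combining that lemma with (13) and the last inequality, we obtain an integer constant $C'$ such that

$$\|\phi(S)-\phi(S')\|\le\frac\delta4+C'\eta+C'\sqrt{\Delta^\top\Sigma\Delta}.\tag{14}$$

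We now choose a rational $\eta\in(0,1]$ with $C'\eta\le\delta/4$ and $L\eta\le\kappa/2$.

Put $\lambda=(\delta/(4(A+1)))^2$. The trace of $C'^2\Sigma$ is bounded by a constant, so at most a constant number $D$ of its eigenvalues exceed $\lambda/4$. By truncating an approximate eigendecomposition, we obtain in polynomial time a rational matrix $E$ with $D$ rows such that $E^\top E-C'^2\Sigma$ has spectral norm at most $\lambda$. Then

$$C'\sqrt{\Delta^\top\Sigma\Delta}\le\|E\Delta\|+\sqrt\lambda\,\|\Delta\|\le\|E\Delta\|+\delta/2.$$

The vectors $g_j=Ey_j$ have bounded norms, and (14) gives the result. ∎

## 5 Obtaining Candidate Assortments

In this section, we construct candidates that nearly dominate every feasible assortment in both $F$ and $R$. We need three preliminary steps. The first lets us turn the additive error of Theorem 6 into a relative error.

**Lemma 7** *For $s\in(0,1]$, replace the attraction of the no purchase option by $s$, so that the purchase probability becomes $F^s(S)=W(S)/(s+W(S))$. The resulting model satisfies (A1) and (A2), with the same attributes and the same function $R$.*

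*Proof.* Only (A2) needs an argument. Draw a list. With probability $1-s$, append an independent list, and continue in this way until the first failure. Then delete all but the first occurrence of each product. The first member of $S$ on the resulting list is $j$ with probability

$$p_j(S)\sum_{k\ge0}\big((1-s)(1-F(S))\big)^k=\frac{p_j(S)}{s+(1-s)F(S)}=F^s(S)\,\frac{v_j(S)}{V(S)}.\qquad∎$$

The second step is a change of coordinates. Let $H_0$ be a set of $K'\le K$ products with linearly independent attribute vectors, and let $Q$ be an invertible $K'\times K'$ matrix. We keep only the products whose vectors lie in the span of those in $H_0$. We express their vectors in this basis and multiply them by $Q$. We replace $\phi(S)$ by $Q^{-\top}(\langle a_h,\phi(S)\rangle)_{h\in H_0}$, which preserves the identity $p_j(S)=\langle a_j,\phi(S)\rangle$. Restricting the set of products preserves (A2).

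**Lemma 8** *For fixed $K$, we can list polynomially many pairs $(H_0,Q)$ such that every nonempty $S$ has a pair with the following properties. We have $H_0\subseteq S$, all products in $S$ are kept, and the new vectors satisfy*

$$\sum_{j\in S}\|a_j\|\le3K',\qquad\sum_{j\in S}|\langle a_j,x\rangle|\ge\frac{\|x\|}{2\sqrt{K'}}\ \text{ for all }x\in\mathbb R^{K'}.\tag{15}$$

*Proof.* Choose $H_0\subseteq S$ to be a basis of the span of $\{a_j:j\in S\}$ with the largest absolute determinant. By Cramer's rule, the coordinates of each $a_j$, $j\in S$, in this basis lie in $[-1,1]$. We work in these coordinates.

Choose subsets $T_1,\dots,T_{K'}$ of $S$ to maximize the absolute determinant of the matrix $\Lambda$ with columns $a(T_1),\dots,a(T_{K'})$. Cramer's rule now gives $\Lambda^{-1}a(S')\in[-1,1]^{K'}$ for every $S'\subseteq S$. Applied to the singletons in $H_0$, this shows that the entries of $\Lambda^{-1}$ lie in $[-1,1]$. Applied to the products on which a given coordinate of $\Lambda^{-1}a_j$ has a given sign, it shows that $\sum_{j\in S}\|\Lambda^{-1}a_j\|\le2K'$. Since $\Lambda^{-1}a(T_k)$ is the $k$th unit vector, we also have

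$$\sum_{j\in S}|\langle\Lambda^{-1}a_j,x\rangle|\ge\max_k|x_k|\ge\|x\|/\sqrt{K'}.$$

Obtain $Q$ by rounding the entries of $\Lambda^{-1}$ to the nearest multiples of $1/(2K'^2n)$. Then $\sum_{j\in S}\|(Q-\Lambda^{-1})a_j\|\le1/(2\sqrt{K'})$. This gives (15), which in turn shows that $Q$ is invertible. For fixed $K$, there are polynomially many choices for $H_0$ and for such a matrix. ∎

The third step finds feasible assortments with prescribed sums.

**Lemma 9** *Assume (A3). Let $H\subseteq N'\subseteq N$, let $\delta>0$ be fixed, and let $g_j$, $j\in N'$, be rational vectors whose dimension and norms are bounded by constants. In polynomial time, we can list feasible assortments between $H$ and $N'$ so that every feasible $S$ with $H\subseteq S\subseteq N'$ has a listed $\hat S$ with $\|g(\hat S)-g(S)\|\le\delta$.*

*Proof.* Let $D$ be the dimension, and set $g_j=0$ outside $N'$. Multiply each $g_j$ by $nD/\delta$, round its entries down, and append the entries $\mathbf 1(j\in H)$ and $\mathbf 1(j\notin N')$. The subset sums of these integer vectors lie in a box with polynomially many points. Reading a vector as digits in a sufficiently large base maps this box linearly and injectively to integers of polynomial magnitude.

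We apply (A3) to each point of the box whose last two entries are $|H|$ and $0$. For two assortments with the same rounded sum, the original sums differ by at most $\delta/D$ in each coordinate. ∎

We can now construct the candidates.

**Theorem 10** *Assume (A1)–(A3), and fix $K$, $\rho$ and $\epsilon\in(0,1]$. In polynomial time, we can compute $\mathcal A\subseteq\mathcal C$ such that every $S\in\mathcal C$ has some $\hat S\in\mathcal A$ with*

$$(1+\epsilon)F(\hat S)\ge F(S),\qquad(1+\epsilon)R(\hat S)\ge R(S).$$

*If $K=1$, then $\rho$ need not be fixed.*

*Proof.* Let $\bar\rho=1$ if $K=1$, and $\bar\rho=\rho$ otherwise. Put $\zeta=\epsilon/16$ and $\delta=\zeta/(1206K^3\bar\rho)$. We include $\emptyset$ in $\mathcal A$.

Fix a nonempty $S\in\mathcal C$. We describe a sequence of guesses, each from polynomially many options, that leads to a suitable $\hat S$. The algorithm tries all sequences and collects all assortments produced. It skips a sequence if the hypotheses needed for one of its steps fail.

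*Choosing the scale.* Since $F(S)$ is the probability that the list meets $S$, it lies between $\max_{j\in S}F(\{j\})$ and $n$ times this number. We guess $s$ of the form $2^\ell F(\{j\})$ with $s\le F(S)<2s$, and pass to the model in Lemma 7. Every nonempty assortment satisfies

$$\frac1{F^s}-1=s\Big(\frac1F-1\Big),\tag{16}$$

so $F^s(S)\ge1/2$. From now on, $\phi$ refers to this model.

*Choosing the coordinates.* We guess the pair in Lemma 8. We write $K$ for $K'$, since the error bounds below only improve when $K'<K$. By (15), we have $\omega(S)\le12K$. With $\eta$ from Theorem 6, we guess

$$H=H_0\cup\{j\in S:\omega_j>\eta\},\qquad\bar r=\max_{j\in S}r_j\omega_j.$$

The set $H$ has at most $K+12K/\eta$ members, and we require $\omega(H)\le12K$. We delete the products outside $H$ with $\omega_j>\eta$, as well as all products with $r_j\omega_j>\bar r$. The remaining set $N'$ contains $S$ and satisfies (3).

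*Finding a clock.* Let $\Gamma_j=a_ja_j^\top/\omega_j$. For a unit vector $x$, the Cauchy–Schwarz inequality and (15) give $x^\top\Gamma(S)x\ge1/(48K^2)$. On the other hand, $|\langle a_j,x\rangle|\ge x^\top\Gamma_jx$ for every $j$. So an assortment $S'\supseteq H$ is balanced whenever it passes the test

$$\omega(S')\le A,\qquad\Gamma(S')\succeq\kappa I.\tag{17}$$

Since $\delta\le1/(1200K^2)=1/(48K^2)-\kappa$, the test is passed whenever $(\omega(S'),\Gamma(S'))$ is within $\delta$ of $(\omega(S),\Gamma(S))$. Applying Lemma 9 to the vectors $(\omega_j,\Gamma_j)$, we therefore find an assortment $S^0$ that passes (17). Theorem 6 then provides vectors $g_j$.

*Matching the sums.* We apply Lemma 9 to the vectors $(\omega_j,\ \Gamma_j,\ a_j,\ r_ja_j/\bar r,\ g_j)$ and add the output to $\mathcal A$. Let $\hat S$ be the assortment that matches $S$. It passes (17), so both $S$ and $\hat S$ are balanced. Theorem 6 and Lemma 3 give

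$$\|\phi(\hat S)-\phi(S)\|\le2\delta,\qquad\|\phi(\hat S)\|\le100K^2.$$

We have $F^s(S)=\langle a(S),\phi(S)\rangle$ and $F^s(S)R(S)=\langle\sum_{j\in S}r_ja_j,\phi(S)\rangle$, and likewise for $\hat S$. Using (15) and $\bar r\le4\sum_{j\in S}r_j\|a_j\|$, we get

$$|F^s(\hat S)-F^s(S)|\le100K^2\delta+6K\delta\le\zeta,$$

$$|F^s(\hat S)R(\hat S)-F^s(S)R(S)|\le402K^2\delta\sum_{j\in S}r_j\|a_j\|.$$

The last sum is at most $3K\bar\rho\,R(S)$. In general, this follows from (15) and $r_j\le\rho R(S)$. When $K=1$, the numbers $a_j$, $j\in S$, have a common sign, so the sum equals $R(S)\sum_{j\in S}|a_j|\le3R(S)$. Thus the second difference is at most $\zeta R(S)$.

*Returning to the original scale.* Since $F^s(S)\ge1/2$ and $\zeta\le1/4$, we have

$$R(\hat S)\ge\frac{F^s(S)-\zeta}{F^s(S)+\zeta}\,R(S)\ge\frac{R(S)}{1+8\zeta},\qquad\frac1{F^s(\hat S)}-\frac1{F^s(S)}\le8\zeta.$$

By (16) and $F(S)<2s$, the second inequality gives

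$$\frac1{F(\hat S)}\le\frac1{F(S)}+\frac{8\zeta}s\le\frac{1+16\zeta}{F(S)}=\frac{1+\epsilon}{F(S)}.\qquad∎$$

These candidates satisfy the condition of Lemma 1 with $\alpha=\beta=1+\epsilon$. Applying Theorem 10 to each nest with $\epsilon/3$ in place of $\epsilon$, and then solving (2), gives our main result.

**Theorem 11** *Assume (A1)–(A3). For fixed $K$, $\rho$ and $\epsilon\in(0,1]$, a deterministic algorithm finds a solution to problem (1) with performance guarantee $1+\epsilon$. Its running time and number of oracle calls are polynomial in the input size, which includes $m$ and $n$. If $K=1$, then the same holds without a bound on $\rho$.*

## 6 Regular Choice Models

In this section, we determine what remains possible when (A2) is weakened. We take $K=1$, so that we may regard the preference weights as fixed positive numbers $v_{ij}$. A nest is *regular* if enlarging its assortment never lowers $F_i$ and never raises $p_{ij}$ for a product that was already offered. Assumption (A2) implies regularity.

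Gallego and Topaloglu (2014) construct $O(n^2)$ candidates that contain, for every $u\ge0$, an $\alpha$-approximate solution to

$$\max_{S\in\mathcal C_i}V_i(S)(R_i(S)-u).\tag{18}$$

They obtain $\alpha=1$ under cardinality constraints and $\alpha=2$ under space constraints. These candidates do not depend on the dissimilarity parameters.

**Theorem 12** *Assume that $K=1$ and that every nest is regular.*

*(a) If each $\mathcal A_i$ contains $\emptyset$ and an $\alpha$-approximate solution to (18) for every $u\ge0$, then the best combination has performance guarantee $1+\alpha$. In particular, a guarantee of two is attainable in polynomial time under cardinality constraints.*

*(b) Any algorithm that attains a constant guarantee below two with constant probability needs $e^{\Omega(n)}$ oracle calls. This holds even with one nest, unit weights, unit revenues and a cardinality constraint.*

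*Proof.* For part (a), we drop the nest index. Regularity says that $F$ is nondecreasing and $F/V$ is nonincreasing. So any nonempty $S$ and $\hat S$ satisfy

$$\frac{F(\hat S)}{V(\hat S)}\ge\frac{F(S\cup\hat S)}{V(S\cup\hat S)}\ge\frac{F(S)}{V(S)+V(\hat S)}.\tag{19}$$

Given a feasible $S$ and $u\in[0,R(S))$, put $x=(R(S)-u)/(1+\alpha)$. Let $\hat S$ be the candidate for (18) at $u+x$. Since $R(S)-u-x=\alpha x$, we have $V(\hat S)(R(\hat S)-u-x)\ge V(S)\,x>0$, and hence

$$V(\hat S)(R(\hat S)-u)\ge(V(S)+V(\hat S))\,x.$$

Multiplying by (19) gives $F(\hat S)(R(\hat S)-u)\ge F(S)\,x$. Lemma 1, with $1+\alpha$ in place of $\alpha$ and with $\beta=1$, completes this part.

For part (b), we use the standard device of hiding a random set. Fix a small rational $\epsilon>0$, and let the cardinality limit be an integer $c=\epsilon n$. Choose $S^\dagger$ uniformly among the sets of size $c$, and define

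$$W(S)=\frac{|S|}{\chi(S)},\qquad\chi(S)=\min\big\{c,\ |S^\dagger\setminus S|+\epsilon c+\epsilon|S|\big\}.$$

Adding a product lowers $\chi$ by at most one, so $p_j(S)=1/(|S|+\chi(S))$ is nonincreasing. Also, $\chi(S)/|S|$ is nonincreasing, so $F$ is nondecreasing. The model is therefore regular, and $S^\dagger$ earns at least $1/(1+2\epsilon)$.

We have $W(S)=|S|/c$ unless $|S\cap S^\dagger|>\epsilon|S|+\epsilon c$. For a fixed $S$, Hoeffding's inequality for sampling without replacement bounds the probability of this event by $e^{-2\epsilon^2c}$.

Fix the random choices of an algorithm that makes $q$ calls, and run it on the function $|S|/c$. With probability at least $1-(q+1)e^{-2\epsilon^3n}$, the function $W$ agrees with $|S|/c$ at all of the calls and at the output. In that case, the algorithm returns the same assortment for $W$, and this assortment earns at most $1/2$. So a guarantee below $2/(1+2\epsilon)$ requires $q=e^{\Omega(n)}$. ∎

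## 7 Limits of the Approximation Scheme

In this section, we show that three features of Theorem 11 cannot be removed. All instances have a single nest and satisfy (A1)–(A3), and their oracles can be evaluated in polynomial time.

**Proposition 13** *Unless P = NP, the following statements hold.*

*(a) Under cardinality constraints with $K=\rho=1$, no approximation scheme runs in time polynomial in the input size and $1/\epsilon$.*

*(b) Under price level constraints with $K=2$ and unbounded $\rho$, there is no polynomial time approximation scheme.*

*(c) Under cardinality constraints with $\rho=1$ and unbounded $K$, there is no polynomial time approximation scheme.*

*Proof.* In each instance, the list is empty with probability $1/2$, which ensures that $F<1$. We describe the list and the expected revenue conditional on the other event. Let $f(s)=1-\binom{n-s}2/\binom n2$ be the probability that a random pair from $n$ products meets a given set of size $s$.

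(a) The products are the $n\ge3$ vertices of a graph, with unit revenues. Draw a uniformly random ordering. The list consists of its first two products, followed by the third if the first two are adjacent. All offered products have the same purchase probability, so $K=1$. If $|S|=s$ and $x$ edges have both ends outside $S$, then the expected revenue is

$$f(s)+\frac{s\,x}{(n-2)\binom n2}.$$

Take the cardinality limit $n-k\ge1$. Adding a product never lowers the expected revenue, so some optimal assortment has this size. The value corresponding to $x=\binom k2$ is attained if the graph has a clique of size $k$. Otherwise, it is missed by at least $n^{-3}$. A fully polynomial scheme would thus solve the clique problem.

(b) Take a cubic graph with $n/2$ vertices. Each vertex $w$ gives two ordinary products $(w,0)$ and $(w,1)$ with unit revenue, of which at most one may be offered. There is also a special product with revenue $(n-1)/6$. The list is a uniformly random ordered pair of distinct ordinary products. It is followed by the special product if the pair is $\{(w,0),(w',1)\}$ for adjacent $w$ and $w'$. All offered ordinary products have the same purchase probability, so $K=2$.

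Offering the special product never hurts. If we also offer $s$ ordinary products, and $x$ of the pairs that lead to the special product avoid the assortment, then the expected revenue is $f(s)+x/(3n)$. When $s<n/2$, adding an ordinary product raises $f$ by more than $1/n$ and lowers $x$ by at most three. So we can complete any feasible assortment, without loss, to one with exactly one product for each vertex. For such an assortment, $x$ is the size of the cut defined by the products that are not offered.

The maximum cut has at least $3n/8$ edges, and $f\le1$. Hence a guarantee of $1+\epsilon$ gives a cut of at least $1-9\epsilon$ times the maximum. Maximum cut in cubic graphs has no polynomial time approximation scheme unless P = NP (Alimonti and Kann 2000).

(c) Take the products to be the nonempty sets in a maximum coverage instance, with unit revenues. The list consists of the sets that contain a uniformly random element, in a fixed order. With unit vectors as attributes, (A1) holds for $K=n$. The expected revenue is the covered fraction of the elements, which is NP-hard to approximate within any constant below $e/(e-1)$ (Feige 1998). ∎

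## 8 Conclusions and Extensions

We showed that constrained assortment optimization can be approximated to any fixed accuracy when the parameters of each nest depend on its assortment, provided that the nests have bounded rank, bounded revenue ratios and a random utility representation. Utility maximization takes over the role that concavity plays for fixed parameters. It supplies the martingales in Lemma 5, and these limit the number of directions in which an assortment can noticeably affect choice. Theorem 12 shows that regularity does not provide the same limit.

The degree of our polynomial running time grows quickly with $K$, $\rho$ and $1/\epsilon$, so the scheme is not meant for direct use. It would be useful to know whether this degree can be made an absolute constant. Our algorithm is also given the attribute vectors and evaluates the model at infeasible assortments, and we do not know whether either requirement can be removed. Finally, the hardness result for unbounded revenue ratios uses price level constraints. We leave open the corresponding question for $K\ge2$ under cardinality constraints alone.
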